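\documentclass[10pt,journal,final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\conv}{conv}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\T}{{\sf T}}
\def\thesection{\arabic{section}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{How Accurate Can Averaging Filters Be\\ Under Time-Varying Sensor Attacks?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed estimation for an unstable linear system with bounded noise when, at each time, an attacker falsifies the readings of an arbitrary fraction $\epsilon$ of the sensors. The sensors have unlimited memory, but communicate only through $m$ scalar network averages per sample, each with worst-case error $\delta$. We show that the best achievable accuracy is governed by $\Lambda=\epsilon2^{h/m}$, where $h$ is the topological entropy of the plant. Suppose that $\Lambda$ is large, that $\delta$ is below a constant multiple of $2^{-h/m}$, and that the network is large enough. Under a sparse observability condition, the logarithm of the minimax error-to-noise ratio is then of order $\Lambda$, up to a factor $(h/m)^4$ and constants depending on the state dimension and the observability parameters. Thus one average per sample can track an arbitrarily unstable plant, but the optimal error is doubly exponential in $h/m$. We obtain the exact order, $\Lambda h/m$, when the sensors form large groups of identical devices, at most one percent of a group can be attacked, and the plant expands its unstable directions at comparable rates. For a scalar plant with pole $a$ and $m=1$, the minimax error in this regime is $|a|^{\Theta(\epsilon|a|)}$ times the noise level. If the attacked set is known to be fixed, the asymptotic error can instead be made quasi-polynomial in the norm of the system matrix.
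\end{abstract}

\section{Introduction}
Cyber-physical systems are often monitored by many inexpensive sensors, some of which may be subject to false-data injection (FDI). Sending every reading to every node does not scale. A common design therefore lets each sensor apply a local nonlinearity to its data and lets the network average the results. A mean is sensitive to outliers, so the nonlinearity has to provide the security.

He, Ren, Sandberg and Johansson \cite{he} designed a filter of this kind. Each sensor saturates its innovation, and a consensus step follows. The filter tolerates an attacked set that changes at every sample, and for a fixed attacked set it is combined with a detector that raises no false alarms. The guarantee covers only mildly unstable plants: in dimension $n\geq2$, the stability condition of \cite{he} forces the system matrix to satisfy $\norm{A}<n/(n-1)$, however accurate the consensus is. This leads to three questions about the architecture as a whole:
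\begin{enumerate}
\item Can a fixed number of averages per sample secure an arbitrarily unstable plant, with an error independent of the network size?
\item What is the smallest possible error, in terms of the instability, the attacked fraction and the number of averages?
\item Can detection help when the attacked set keeps changing, and how much does the attacker gain by moving?
\end{enumerate}

\subsection*{Related Work}
A fusion center can tolerate a fixed set of $s$ attacked sensors exactly when the system stays observable \cite{fawzi,shoukry}, or detectable for bounded error \cite{nakahira}, after any $2s$ sensors are removed. Centralized estimation with changing attacked sets is studied in \cite{chang}.

Among distributed methods, saturated innovations were used for static parameters in \cite{chen} and for dynamical systems in \cite{he}. A median-based observer appears in \cite{lee}. Mao and Tabuada \cite{mao} reach the $2s$-sparse detectability limit by averaging linearly compressed measurements. They assume a fixed attacked set, no noise and fast sampling, and their number of averages grows with $s$. Byzantine nodes are treated in \cite{mitra} under graph robustness conditions. Without attacks, instability is limited by the bit rate \cite{tatikonda} and, for a class of linear estimators, by the graph \cite{khan}. We know of no published result that determines how the minimax error of averaging-based filters depends on the instability under attack.

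Our proofs borrow several ideas. Our model of an average is essentially the statistical query of \cite{kearns}. Spreading a fault budget $\epsilon$ over $T$ rounds yields a contraction of about $(\epsilon/T)^T$ in Byzantine approximate agreement \cite{fekete,benor}. The same expression arises here, although our nodes follow the protocol and only their readings are false. Our first filter combines the saturation and detection of \cite{he} with zooming \cite{brockett}, transmit-then-verify coding \cite{kosut}, and the principle that a biased mean exposes outliers \cite{diakonikolas}. Our second filter uses posterior matching \cite{horstein,shayevitz}.

\subsection*{Objectives and Contributions of the Paper}
Our objective is the minimax error over all filters that communicate through $m$ averages per sample. Let $\epsilon$ be the attacked fraction, $h$ the entropy of the plant, and $\Lambda=\epsilon2^{h/m}$. There are four contributions.

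i) We prove that, for large $\Lambda$, every such filter has an error exponential in $\Lambda$, whatever its memory and computing power (Theorem~\ref{thm:lower}). This holds for every positive averaging tolerance once the network is large enough. It also holds for exact averages if the messages are continuous and the network consists of sufficiently many identical clusters.

ii) We design a filter whose error bound is independent of the network size, for every $m\geq1$ and any degree of instability (Theorem~\ref{thm:general}). It needs sufficiently accurate averages and an observability condition weaker than that of \cite{he}. Without noise it converges exponentially, even under attacks that are never detected. For a fixed attacked set, its asymptotic error is quasi-polynomial in $\norm{A}$.

iii) For groups of identical sensors, at most one percent of each being attacked, we design a filter in which the attacker's influence, summed over all averages taken of one set of readings, is $O(\epsilon)$ (Lemma~\ref{lem:locate} and Theorem~\ref{thm:groups}).

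iv) For large $\Lambda$ and large networks, these bounds determine the logarithm of the minimax error up to a factor of order $(h/m)^4$. In the setting of iii), they determine it up to a constant if the expansion rates of the plant are comparable (Theorem~\ref{thm:main}).

The lower bound concerns the averaging architecture. It does not apply to protocols that relay individual readings.

Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:lower} gives the lower bound. Sections~\ref{sec:general} and \ref{sec:groups} present the filters and the minimax error. Section~\ref{sec:examples} contains examples and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\emph{Notations.} Logarithms are to base $2$. We write $\norm{\cdot}$ for the Euclidean norm and its induced norm, $\conv$ for the convex hull, and $\sat$ for the projection of $\mathbb R$ onto $[-1,1]$. The letter $c$ denotes positive constants, possibly different at each occurrence, that depend only on the dimension $n$ and on the parameters $\ell,\kappa$ in Assumption~\ref{ass:obs} or \ref{ass:groups}.

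\section{Problem Formulation}\label{sec:problem}
\subsection{Graph Preliminaries}
Let $N$ sensors communicate over a connected undirected graph, and let $\lambda_2$ and $\lambda_N$ be the smallest positive and the largest Laplacian eigenvalues. Suppose each sensor holds a number in $[-1,1]$. After $L$ consensus steps with gain $2/(\lambda_2+\lambda_N)$, every sensor is within
\[
\delta=\sqrt N\Big(\frac{\lambda_N-\lambda_2}{\lambda_N+\lambda_2}\Big)^{L}
\]
of the mean. Repeatedly taking maxima over neighbors then gives all sensors one common number within $\delta$ of the mean. We call any operation with this outcome an \emph{average with tolerance $\delta$}, and we call the common number its \emph{answer}. The graph plays no further role.

\subsection{System Model}
As in \cite{he}, we consider
\begin{equation}\label{eq:system}
\begin{split}
x(t+1)&=Ax(t)+w(t),\\
y_i(t)&=C_ix(t)+v_i(t)+a_i(t),\quad i=1,\dots,N,
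\end{split}
\end{equation}
with $x(t)\in\mathbb R^n$, $y_i(t)\in\mathbb R$, $\norm{C_i}\leq1$ and $\norm{A}\geq1$.

\begin{assumption}\label{ass:noise}
There are known bounds $\norm{w(t)}\leq b_w$, $|v_i(t)|\leq b_v$ and $\norm{\hat x(0)-x(0)}\leq\eta_0$, where $\eta_0>0$ and $\hat x(0)$ is common to all sensors.
\end{assumption}

The topological entropy is $h=\sum_\lambda\log\max\{1,|\lambda|\}$, summed over the eigenvalues of $A$ with multiplicity. If $h>0$, let $\mathcal U$ be the real invariant subspace belonging to the eigenvalues with $|\lambda|>1$, let $n_u=\dim\mathcal U$, and put
\[
\sigma=\min\{\norm{Av}:v\in\mathcal U,\ \norm{v}=1\}.
\]

\subsection{Attack Model}
\begin{assumption}\label{ass:attack}
The signal $a_i(t)$ is arbitrary for $i$ in an unknown set $\mathcal A(t)$ and zero otherwise. Here $|\mathcal A(t)|\leq s$ for a known $s$ with $1\leq s<N/2$.
\end{assumption}
Assumptions~\ref{ass:noise} and \ref{ass:attack} are in force throughout. Attacked sensors execute the filter correctly on their false readings.

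\subsection{Problem of Interest}
\begin{definition}
An \emph{averaging filter} forms $m$ averages with tolerance $\delta$, one after another, at each time $t\geq1$. The message that a sensor supplies to an average lies in $[-1,1]$. It is an arbitrary deterministic function of that sensor's readings so far and of all earlier answers. The estimate $\hat x(t)$ is a function of the answers up to and including time $t$.
\end{definition}

With exact consensus, for example on a complete graph, Algorithm~1 of \cite{he} is an averaging filter with $m=n$.

A \emph{run} is an admissible choice of initial state, noise, attack and averaging errors. The error of a filter is
\[
\Delta=\limsup_{t\to\infty}\ \sup_{\text{runs}}\ \norm{\hat x(t)-x(t)}.
\]
The problem is to find its infimum $\Delta^*$ over all averaging filters. We use the quantities
\begin{equation}\label{eq:parameters}
\begin{aligned}
\epsilon&=s/N,&\Lambda&=\epsilon2^{h/m},\\
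g&=\lceil h/m\rceil+2,&\alpha&=\log(2+\norm{A}).
\end{aligned}
\end{equation}
Note that $h\leq n\alpha$, $g\leq(n+3)\alpha$ and $\epsilon2^g\leq8\Lambda$.

\section{Limits of Averaging Filters}\label{sec:lower}
\begin{theorem}\label{thm:lower}
(\textbf{Lower bound}) Let $\Lambda\geq4m$ and $d=\lfloor\Lambda/(4m)\rfloor$. Consider any averaging filter, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\delta\geq g\Lambda/N$.
\item[(b)] $\delta=0$, and for fixed earlier answers each message is continuous in the sensor's readings. Moreover, the network consists of $M\geq2^{g\Lambda}/\epsilon$ copies of one cluster of sensors, all copies having the same observation vectors and message functions.
\end{enumerate}
Then
\begin{equation}\label{eq:lower}
\Delta\geq\frac{\min\{b_v,b_w\}}{2}\max\Big\{\sigma^{d-1},\,2^{(md-h)/n_u}\Big\}.
\end{equation}
In case (a), there is a single run in which $\limsup_t\norm{\hat x(t)-x(t)}$ is at least the right-hand side of \eqref{eq:lower}.
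\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The idea is as follows. If the filter is accurate, all trajectories that are still plausible agreed, up to noise, about $d$ samples ago. A sensor can therefore be given a consistent false history by attacking it for only $d$ samples. This lets the attacker spend a fraction of order $\epsilon/(md)$ of the sensors on every average, indefinitely. Each average then carries only about $\log(md/\epsilon)$ bits. It must carry $h/m$ bits, so $md$ must be at least of order $\Lambda$.

Case (b) shows that the phenomenon is not caused by the tolerance. Some hypothesis is needed, because with discontinuous messages one exact average can carry all the quantized readings in separate digits.

\section{Averaging Filter with Attack Detection}\label{sec:general}
Put $H_{ij}=C_iA^j/\norm{A}^j$, so that $\norm{H_{ij}}\leq1$.

\begin{assumption}\label{ass:obs}
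There are an integer $\ell\geq1$ and $\kappa\in(0,1]$ with the following property. For every unit vector $v$ there is $j\in\{0,\dots,\ell-1\}$ such that $|H_{ij}v|\geq\kappa$ for at least $2s+\kappa N$ sensors $i$.
\end{assumption}

The parameters $\ell,\kappa$ are unchanged when the network is replicated and $s$ is scaled with it.

\subsection{Filter Design}
Both of our filters work in epochs, which start at times $0=t_0<t_1<\cdots$ and have lengths $\tau_k=t_{k+1}-t_k$. In epoch $k\geq1$, sensor $i$ stores
\[
\bar y_{ij}=y_i(t_k+j)/\norm{A}^j,\qquad0\leq j<\ell,
\]
and ignores its other readings. Reading $(i,j)$ is \emph{corrupt} if $i\in\mathcal A(t_k+j)$ and \emph{clean} otherwise. With $\xi=x(t_k)$, clean readings satisfy
\begin{equation}\label{eq:clean}
|\bar y_{ij}-H_{ij}\xi|\leq b:=b_v+\ell b_w.
\end{equation}
The attacker cannot alter a reading once it is stored. This is why detection is useful even when $\mathcal A(t)$ changes.

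From time $t_k+\ell-1$ on, the sensors use their averages to compute a vector $z_k$ such that
\begin{equation}\label{eq:goal}
\norm{x(t_k)-z_k}\leq E_k:=\max\{2^{-k}\eta_0,E_\infty\},
\end{equation}
where $E_\infty\geq b_w$ is specified below and $z_0=\hat x(0)$. The output is
\[
\hat x(t)=A^{t-t_k}z_k,\qquad t_{k+1}\leq t<t_{k+2}.
\]
Each epoch begins with the prediction $z^0=A^\tau z_{k-1}$, where $\tau=\tau_{k-1}$. Its uncertainty is described by
\[
W(\tau)=\textstyle\sum_{j=0}^{\tau}A^j(A^j)^\T\succeq I.
\]

\begin{lemma}\label{lem:predict}
The following statements hold.
\begin{enumerate}
\item $\frac12\log\det W(\tau)\leq\tau h+c(\alpha+\log(\tau+1))$.
\item If \eqref{eq:goal} holds for $k-1$, then $\xi-z^0=W(\tau)^{1/2}\chi$ with $\norm{\chi}\leq(\tau+2)E_k$.
\item If \eqref{eq:goal} holds for $k$ and $\tau_k,\tau_{k+1}\leq\bar\tau$, then for $t_{k+1}\leq t<t_{k+2}$,
\[
\norm{\hat x(t)-x(t)}\leq2^{2\bar\tau h+c(\alpha+\log(\bar\tau+1))}E_k.
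\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:predict}.
\end{proof}

For the first filter, take $t_1=1$ and
\begin{gather*}
\mu=\kappa^3/\ell,\qquad\nu=\mu/(6\sqrt n),\qquad p_0=\lceil\log(3/\nu)\rceil,\\
K=\ell\lceil(1+12/\kappa)^n\rceil,\qquad B=g(\ell+p_0K),\\
E_\infty=3\cdot2^{p_0}b/\kappa.
\end{gather*}
Let $\phi_1,\dots,\phi_n$ be orthonormal eigenvectors of $W(\tau)$, and put $\beta_p=(\tau+2)E_k\norm{W(\tau)^{1/2}\phi_p}$. By Lemma~\ref{lem:predict},
\begin{equation}\label{eq:prior}
|\phi_p^\T(\xi-z^0)|\leq\beta_p.
\end{equation}
Each sensor keeps a private flag for each stored reading. Using at most $n^2$ averages, the sensors obtain a symmetric matrix $\hat G$ whose entries are within $\delta$ of those of
\[
G=\frac1{N\ell}\sum_{(i,j)\text{ unflagged}}H_{ij}^\T H_{ij}.
\]
The filter is built from three operations.

\textsc{Test}$(z,r)$. For each $j$, average the indicators of $|\bar y_{ij}-H_{ij}z|>2r$, ignoring flags. The test passes if all $\ell$ answers are at most $\epsilon+\delta$.

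\textsc{Halve}$(z,r)$. Take a $(\kappa r/6)$-net of the ball with center $z$ and radius $r$, having at most $(1+12/\kappa)^n$ points. Return the first net point $z'$ for which \textsc{Test}$(z',\kappa r/6)$ passes, together with the radius $r/2$. This uses at most $K$ averages.

\textsc{Zoom}$(z,r)$. Return the radius $2^{-g}r$ and the following point $z'$. If $\sqrt n\beta_p\leq2^{-g}r$, set $\phi_p^\T z'=\phi_p^\T z^0$. Otherwise set $\phi_p^\T z'=\phi_p^\T z+4ru/\mu$, where $u$ is the answer to the messages
\begin{equation}\label{eq:message}
\frac{\mu}{2\ell}\sum_{j:\,(i,j)\text{ unflagged}}\phi_p^\T\hat G^{-1}H_{ij}^\T\sat\Big(\frac{\bar y_{ij}-H_{ij}z}{2r}\Big).
\end{equation}

\textsc{Halve} is slow but cannot be misled. \textsc{Zoom} gains $g$ bits per average and can be misled, but only by a number of readings that are then exposed. Algorithm~\ref{alg:general} combines the two.

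\begin{algorithm}[t]
\caption{Saturation and detection (epoch $k$)}
\label{alg:general}
\begin{algorithmic}[1]
\STATE Store the readings, clear all flags, and compute $\hat G$.
\STATE Set $z=z^0$ and $r=2^{gJ}E_k$, where $J$ is the least integer for which $r\geq\sqrt n\max_p\beta_p$.
\WHILE{$r>E_k$}
\STATE Starting from $(z,r)$, apply \textsc{Zoom} $B$ times, stopping earlier if the radius reaches $E_k$. Call the result $(z',r')$.
\IF{\textsc{Test}$(z',r')$ passes}
\STATE Apply \textsc{Halve} $p_0$ times, starting from $(z',2^{p_0}r')$. Let $z$ be the resulting point.
\ELSE
\STATE Apply \textsc{Halve}, starting from $(z,r)$, until the radius is $2^{-p_0}r'$. Let $z$ be the resulting point.
\STATE Flag all readings with $|\bar y_{ij}-H_{ij}z|>2^{1-p_0}r'$, and recompute $\hat G$.
\ENDIF
\STATE Set $r=r'$.
\ENDWHILE
\STATE Set $z_k=z$. The next sampling time is $t_{k+1}$.
\end{algorithmic}
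\end{algorithm}

\subsection{Performance Analysis}
\begin{theorem}\label{thm:general}
(\textbf{Bounds}) Let Assumption~\ref{ass:obs} hold, let $m\geq1$, and let $\delta\leq\nu2^{-g}/(n+2)$. Then Algorithm~\ref{alg:general} never flags a clean reading, and it has the following properties.
\begin{enumerate}
\item There is $\bar\tau\leq c(\alpha+g^3\Lambda)$ such that, in every run and for all $t$,
\[
\norm{\hat x(t)-x(t)}\leq2^{c(g\alpha+g^4\Lambda)}\max\{b,\,2^{-t/\bar\tau}\eta_0\}.
\]
\item If $\mathcal A(t)$ is constant and the flags are never cleared, then in every run
\[
\limsup_{t\to\infty}\norm{\hat x(t)-x(t)}\leq2^{cg\alpha}\,b.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

For $b=0$, part 1) gives exponential convergence under every time-varying attack. The convergence result of \cite[Theorem~5]{he} needs a fixed set of $s$ attacked sensors, all of which are detected. Part 2) and the last statement of Theorem~\ref{thm:lower} show what the attacker gains by moving. The logarithm of the asymptotic error-to-noise ratio is at most of order $\alpha^2$ against a fixed attacker, and, for large $\Lambda$, at least of order $\Lambda$ against a moving one.

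\subsection{Connection with Sparse Observability}
The condition in \cite{he} is $\lambda_0>s$, where $\lambda_0$ is the minimum of $\lambda_{\min}(\sum_{i\in\mathcal J}C_i^\T C_i)$ over sets $\mathcal J$ of $N-s$ sensors.

\begin{proposition}\label{prop:obs}
\begin{enumerate}
\item Assumption~\ref{ass:obs} holds for some $\ell,\kappa$ if and only if there is no $v\neq0$ such that $(C_iA^jv)_{i=1}^N$ has at most $2s$ nonzero entries for every $j\geq0$.
\item If $\lambda_0>s$, it holds with $\ell=1$ and $\kappa=(\lambda_0-s)/(2N)$. In this case \textsc{Halve} can be replaced by a procedure that uses $K=n\lceil1/\kappa\rceil$ averages.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:obs}.
\end{proof}

If a vector $v$ as in 1) exists, two trajectories differing by $A^tv$ can be made to produce identical readings. So Assumption~\ref{ass:obs} is necessary even for a fusion center to reconstruct the initial state.

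\section{Averaging Filter for Redundant Sensor Groups}\label{sec:groups}
Algorithm~\ref{alg:general} discards many averages whenever a test fails. We now avoid this loss when many sensors are identical.

\begin{assumption}\label{ass:groups}
There are $\ell\geq1$, $\kappa\in(0,1]$, sets of sensors $\mathcal V_1,\dots,\mathcal V_n$ (not necessarily distinct) and $j_1,\dots,j_n\in\{0,\dots,\ell-1\}$ with the following properties. Each $\mathcal V_p$ has at least $\max\{\kappa N,100s\}$ elements. The row $H_{ij_p}$ has the same value $H_p$ for all $i\in\mathcal V_p$. The matrix $H$ with rows $H_1,\dots,H_n$ has least singular value at least $\kappa$.
\end{assumption}

This covers every observable network built from a fixed collection of sensor types in fixed proportions, provided $\epsilon$ is small enough.

\subsection{Filter Design}
Put $\bar\epsilon=s/\min_p|\mathcal V_p|$, so that $\epsilon\leq\bar\epsilon\leq\min\{\epsilon/\kappa,1/100\}$. Fix one group $\mathcal V_p$, and write $\bar y_i=\bar y_{ij_p}$ and $\eta=H_p\xi$. Suppose $\eta$ is known to lie in a compact interval $\mathcal I$.

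Algorithm~\ref{alg:locate} maintains a common density $\pi_l$ for $\eta$, and each sensor reports the quantile of its own reading. A sensor withdraws once its accumulated disagreement with the answers exceeds $1/4$. The private weights $\omega_{i,l}$ compensate for the withdrawals, so no average is spent on counting them.

\begin{algorithm}[t]
\caption{Locating $\eta\in\mathcal I$ with $T$ averages}
\label{alg:locate}
\begin{algorithmic}[1]
\STATE Let $\pi_1$ be the uniform density on $\mathcal I$. Set $S_0\equiv0$ and $\omega_{i,1}=1$ for $i\in\mathcal V_p$.
\FOR{$l=1,\dots,T$}
\STATE $f_l(y)=1+\int_{-\infty}^y\pi_l$.
\STATE Sensor $i\in\mathcal V_p$ sends $\omega_{i,l}f_l(\bar y_i)/3$, and the others send $0$. Let $u_l$ be the answer times $3N/|\mathcal V_p|$.
\STATE $S_l(y)=S_{l-1}(y)+|f_l(y)-u_l|$.
\STATE $\omega_{i,l+1}=\omega_{i,l}f_l(\bar y_i)/u_l$ if $S_l(\bar y_i)\leq1/4$, and $\omega_{i,l+1}=0$ otherwise.
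\STATE $\pi_{l+1}(y)=\pi_l(y)\,2^g\exp(-2^{g+1}|f_l(y)-u_l|)$.
\ENDFOR
\STATE Return the smallest minimizer $\hat\eta$ of $S_T$ on $\mathcal I$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:locate}
Let $\mathcal I$ have length $2^{gT}r$, where $r>0$, $r\geq2Tb/\epsilon$ and $12T\delta\leq\epsilon$. Then all messages of Algorithm~\ref{alg:locate} lie in $[0,1]$, $S_T(\eta)\leq20\bar\epsilon$, and
\[
|\hat\eta-\eta|\leq Zr,\qquad Z:=\exp(80\cdot2^g\bar\epsilon).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:locate}.
\end{proof}

Thus every average yields $g$ bits, apart from a single loss of $\log Z\leq c\Lambda$ bits.

The second filter uses epochs of constant length $\tau=\lceil c_1\Lambda/m\rceil$, where $c_1=c_1(n,\ell,\kappa)$ is large enough, and
\[
E_\infty=2\sqrt n\,Zm\tau b/(\kappa\epsilon).
\]
Let $RR^\T=HW(\tau)H^\T+I$ be the Cholesky factorization, with $R$ lower triangular. In epoch $k$, put $r=\kappa E_k/(\sqrt nZ)$. For $p=1,\dots,n$ in turn, run Algorithm~\ref{alg:locate} on $\mathcal V_p$ with
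\[
T_p=\big\lceil g^{-1}\log\big(2\sqrt n(\tau+3)ZR_{pp}/\kappa\big)\big\rceil
\]
averages, on the interval of length $2^{gT_p}r$ centered at
\[
\eta_p^0=H_pz^0+\textstyle\sum_{p'<p}R_{pp'}\zeta_{p'}.
\]
Call the result $\hat\eta_p$ and put $\zeta_p=(\hat\eta_p-\eta_p^0)/R_{pp}$. Finally, set $z_k=H^{-1}(\hat\eta_1,\dots,\hat\eta_n)^\T$.

\subsection{Error Bounds and Optimality}
\begin{theorem}\label{thm:groups}
(\textbf{Bounds}) Let Assumption~\ref{ass:groups} hold and let $\Lambda\geq m+\alpha$. There is a constant $c$ such that, if $\delta\leq2^{-h/m}/c$, the filter above satisfies
\[
\Delta\leq2^{c\Lambda h/m}\,b.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:groups}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
(\textbf{Minimax error}) There is a constant $c=c(n,\ell,\kappa)$ with the following property. Let $b_v=b_w>0$ and
\begin{equation}\label{eq:regime}
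\Lambda\geq16(m+n\alpha),\qquad\frac{g\Lambda}{N}\leq\delta\leq\frac{2^{-h/m}}{c}.
\end{equation}
\begin{enumerate}
\item Under Assumption~\ref{ass:obs},
\[
\frac{\Lambda}{8n}\leq\log\frac{\Delta^*}{b_w}\leq c\,\Lambda\Big(\frac hm\Big)^4.
\]
\item Under Assumption~\ref{ass:groups},
\[
\frac{\Lambda}{8m}\log\sigma-1\leq\log\frac{\Delta^*}{b_w}\leq c\,\frac{\Lambda}{m}\log\norm{A}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:regime}, $m+h\leq\Lambda/16$ and $n\leq\Lambda/16$. Hence $md-h\geq3\Lambda/16$, and Theorem~\ref{thm:lower}(a) gives $\log(\Delta^*/b_w)\geq3\Lambda/(16n)-1\geq\Lambda/(8n)$, for any sensors. This also gives the lower bound in 2) when $\sigma<1$. When $\sigma\geq1$, use $d-1\geq\Lambda/(8m)$ in \eqref{eq:lower}. The upper bounds follow from Theorems~\ref{thm:general} and \ref{thm:groups}, since $\alpha\leq\Lambda$, $h/m\geq5$, $g\leq2h/m$ and $h\leq n\log\norm{A}$.
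\end{proof}

For a given plant and given $\epsilon$, the range of $\delta$ in \eqref{eq:regime} is nonempty for all large $N$. Consider a class of plants for which $\sigma>1$ and $\log\norm{A}/\log\sigma$ is bounded. On this class, part 2) gives
\[
\log(\Delta^*/b_w)=\Theta\Big(\epsilon\,\frac hm\,2^{h/m}\Big).
\]
Examples are scalar plants, multiples of orthogonal matrices, and the high powers of any fixed matrix with $h>0$.

Part 1) also bounds the number of tolerable attacks. In the regime \eqref{eq:regime}, an error bound $\bar\Delta$ requires
\[
s\leq8nN2^{-h/m}\log(\bar\Delta/b_w).
\]
Under Assumption~\ref{ass:obs}, it is achievable once $s$ is smaller than this by a factor $c(h/m)^4$.

\section{Examples}\label{sec:examples}
The numbers below are consequences of the theorems, not simulation results.

\subsection{A Scalar Plant}
Let $A=a$, $C_i=1$, $b_v=b_w=1$, $m=1$, $N=10^6$ and $\delta=10^{-3}$. Suppose a quarter of the sensors can be attacked. Theorem~\ref{thm:lower}(a) gives the following bounds for every averaging filter.
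\begin{center}
\begin{tabular}{c|ccc}
$a$&$64$&$128$&$256$\\\hline
$\Lambda$&$16$&$32$&$64$\\
lower bound on $\Delta$&$2^{17}$&$2^{48}$&$2^{119}$
\end{tabular}
\end{center}
Neither the attack nor the averaging causes this alone. Under the same attack, the median of the readings has error at most $1$. Without attack, averaging the scaled innovations turns an error bound $r$ into $1+\delta(ar+2)$, which gives $\Delta<1.4$ in all three cases. The table remains valid for every $\delta>0$ once $N\geq640/\delta$, while Theorem~\ref{thm:general} gives a finite error, independent of $N$, for $\delta\leq2^{-g}/144$.

\subsection{A Double Integrator}
The network simulated in \cite{he} has $A=\left(\begin{smallmatrix}1&0.1\\0&1\end{smallmatrix}\right)$, with $18$ position sensors and $12$ velocity sensors. The condition $\lambda_0>s$ holds only for $s\leq5$. Every unit vector $v$ satisfies $|v_1|\geq0.04$ or $|v_1+0.1v_2|\geq0.04\norm{A}$. Hence Assumption~\ref{ass:obs} holds with $\ell=2$ and $\kappa=0.04$ for all $s\leq8$. With sufficiently accurate averages, Theorem~\ref{thm:general} therefore covers eight moving attacks.

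\section{Conclusion and Future Work}\label{sec:conclusion}
Stored readings and local detection allow one sufficiently accurate average per sample to secure an arbitrarily unstable plant satisfying Assumption~\ref{ass:obs}. In the regime \eqref{eq:regime}, the unavoidable price is an error exponential in $\epsilon2^{h/m}$. For redundant groups and comparable expansion rates, we determined the exponent up to a constant.

For general sensors, a factor polynomial in $h/m$ remains between the bounds. Our constants are large, and without $\lambda_0>s$ those of Algorithm~\ref{alg:general} are exponential in $n$. It is also open whether Theorem~\ref{thm:lower}(b) holds when every sensor may use a different continuous message function.

\appendix
\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use two known results.

\emph{Shapley--Folkman lemma} \cite{starr}. Let $V_i\subset\mathbb R^D$ be finite sets. Every point of $\sum_i\conv V_i$ is a sum of points of the sets $\conv V_i$, all but at most $D$ of which lie in the corresponding $V_i$.

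\emph{Kane's theorem} \cite[Theorem~4]{kane}. Let $Y$ be path-connected, let $\Psi:Y\to\mathbb R^k$ be bounded and continuous, and let $o\in\conv\Psi(Y)$. Suppose that $\sup f\leq K_0|\inf f|$ for every function $f=v^\T(\Psi-o)$, $v\in\mathbb R^k$. Then, for every integer $M'>(k-1)(K_0+1)$, the point $o$ is the mean of $M'$ values of $\Psi$. (In the notation of \cite{kane}, take a finitely supported measure under which $\Psi$ has mean $o$.)

We may assume $b_0:=\min\{b_v,b_w\}>0$. Fix $r>0$ smaller than the right-hand side of \eqref{eq:lower}. Fix an initial segment of a run, of any length. In case (b), take it free of attacks and noise, so that all clusters have the same history. Relabel the next sampling time as $0$. We show that in some continuation the error exceeds $r$. This proves \eqref{eq:lower}. In case (a) the initial segment is arbitrary, so repeating the construction, with $r$ increasing to the bound, gives the single run.

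Suppose, for a contradiction, that the error is at most $r$ at all times $t\geq0$ in all continuations.

\emph{Step 1: candidates.} Put $q=\lceil2md/\epsilon\rceil-1\geq1$. Since $md\leq\Lambda/4$,
\begin{equation}\label{eq:q}
q^m<2^{h-m},\qquad\Big(\frac q{q+1}\Big)^{md}\geq1-\frac\epsilon2.
\end{equation}
If $2r<b_02^{(md-h)/n_u}$, let $\tau=d$. Otherwise
\begin{equation}\label{eq:second}
2r<b_0\sigma^{d-1},
\end{equation}
and we let $\tau=\lceil hd/m\rceil$. Put $T=m\tau$. As $\sigma^{n_u}\leq2^h$, in both cases
\[
(2r/b_w)^{n_u}<2^{T-h},\qquad T\leq d(h+m)\leq g\Lambda/4.
\]
For $\xi\in\mathcal U$ with $\norm{\xi}\leq b_w$, take $w(-1)=\xi$ and $w(t)=0$ for $t\geq0$. The resulting trajectory is $x^\xi(t)=x^0(t)+A^t\xi$. Let $X$ be a maximal set of such $\xi$ whose images under $A^{\tau-1}$ are more than $2r$ apart. It is finite, and the balls of radius $2r$ about these images cover the image of the ball of radius $b_w$. Comparing volumes in $\mathcal U$ gives
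\begin{equation}\label{eq:count}
|X|\geq2^{h(\tau-1)}\Big(\frac{b_w}{2r}\Big)^{n_u}>2^{(h-m)\tau}>q^T.
\end{equation}

\emph{Step 2: answers.} A \emph{script} is a sequence $\zeta=(\zeta_0,\dots,\zeta_t)$ in $X$. Sensor $i$ follows it if $y_i(t')=C_ix^{\zeta_{t'}}(t')$ for $0\leq t'\leq t$. We maintain a set of surviving candidates, initially $X$, and for each survivor $\xi$ a probability distribution $P_\xi$ on scripts. Initially $P_\xi$ is concentrated on the empty script. At each new sampling time, $\xi$ is appended to every script of $P_\xi$.

Consider the $k$th average. The earlier answers determine the message $\psi_{ik}(\zeta)$ that sensor $i$ sends when it follows $\zeta$. Put $\Psi_k=N^{-1}\sum_i\psi_{ik}$ and $\varphi(\xi)=\mathbb E_{P_\xi}\Psi_k$. If $\varphi$ is constant on the survivors, let $\bar u_k$ be its value and change nothing.

Otherwise, rescale $\Psi_k$ affinely so that $\varphi$ has minimum $0$ at a survivor $\xi^-$ and maximum $1$ at a survivor $\xi^+$. For some $j\in\{0,\dots,q-1\}$, at least a fraction $1/q$ of the survivors have $\varphi(\xi)\in[j/q,(j+1)/q]$. Keep only those. For each of them put $\theta=j+1-q\varphi(\xi)\in[0,1]$, and simultaneously replace $P_\xi$ by
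\begin{equation}\label{eq:mix}
\frac q{q+1}P_\xi+\frac1{q+1}\big(\theta P_{\xi^+}+(1-\theta)P_{\xi^-}\big).
\end{equation}
The new expectation of $\Psi_k$ is $(j+1)/(q+1)$ for every survivor. Let $\bar u_k$ be this value in the original scale.

Mixing preserves the expectations of the earlier $\Psi_{k'}$, because these were already the same for all survivors. Hence
\begin{equation}\label{eq:match}
\mathbb E_{P_\xi}\Psi_{k'}=\bar u_{k'}\quad\text{for all survivors }\xi\text{ and all }k'\leq k.
\end{equation}
In case (a), the $k$th answer is $\bar u_k$. For case (b), see Step 5.

\emph{Step 3: the attack budget.} Let $X_t$ be the set of survivors at the end of time $t$. For $\xi\in X_t$ and $t'\leq t$, the following event has probability at least $1-\epsilon/2$ under the current $P_\xi$:
\begin{equation}\label{eq:budget}
\begin{cases}
\zeta_{t'}=\xi,&\text{if }t\leq t'+d-1,\\
\zeta_{t'}\in X_{t'+d-1},&\text{if }t\geq t'+d.
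\end{cases}
\end{equation}
In the first case, at most $md$ steps \eqref{eq:mix} have occurred since entry $t'$ was appended, and \eqref{eq:q} applies. In particular, at the end of time $t'+d-1$, the distribution of every survivor gives probability at least $1-\epsilon/2$ to the one event $\{\zeta_{t'}\in X_{t'+d-1}\}$. Appending and mixing preserve this property, which proves the second case.

\emph{Step 4: realization in case (a).} We show by induction on $t<\tau$ that, for every $\xi\in X_t$, some run has trajectory $x^\xi$ and produces the constructed answers through time $t$.

Call a script \emph{false at $t'$} if $\norm{A^{t'}(\zeta_{t'}-\xi)}>b_v$. If it is not false at $t'$, the reading at $t'$ is explained by measurement noise and needs no attack. We claim that, for each $t'\leq t$, a script drawn from $P_\xi$ is false at $t'$ with probability at most $\epsilon/2$.

For $t\leq t'+d-1$ this follows from \eqref{eq:budget}. If $t\geq t'+d$, then $\tau>d$, so \eqref{eq:second} holds. By the induction hypothesis, $\xi$ and any $\xi'\in X_{t'+d-1}$ occur in runs that have the same estimate at time $t'+d-1$. Therefore $\norm{A^{t'+d-1}(\xi'-\xi)}\leq2r$, and so
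\[
\norm{A^{t'}(\xi'-\xi)}\leq2r/\sigma^{d-1}<b_v.
\]
The claim now follows from \eqref{eq:budget}.

To sensor $i$ and script $\zeta$, associate the vector consisting of the messages $\psi_{ik}(\zeta)$ through time $t$ and the $t+1$ indicators of being false. Its dimension is at most $T+\tau\leq2T$. Apply the Shapley--Folkman lemma to the sum over $i$ of the $P_\xi$-expectations of these vectors. It assigns a script to all but at most $2T$ sensors. Give the remaining sensors the script $(\xi,\dots,\xi)$.

At each time, at most $\epsilon N/2\leq s$ scripts are then false. By \eqref{eq:match}, each mean message is within $4T/N\leq\delta$ of $\bar u_k$. So the constructed answers are admissible, one after another, and the induction is complete.

By \eqref{eq:count}, $X_{\tau-1}$ has at least two elements. Their runs have the same estimate at time $\tau-1$, while their states are more than $2r$ apart. This is the required contradiction.

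\emph{Step 5: realization in case (b).} Let $Y$ be the convex hull of the finitely many arrays of readings that one cluster can receive by following a script of length $\tau$. Now $\Psi_k$ is the mean message of one cluster, so it is defined and continuous on $Y$. Put $\mathcal K_k=\conv(\Psi_1,\dots,\Psi_k)(Y)$, and let $o_k$ be the midpoint of the nonempty compact interval
\[
\{u:(o_1,\dots,o_{k-1},u)\in\mathcal K_k\}.
\]
Reserve $M_2=\lfloor\epsilon M/2\rfloor$ clusters and let $M_1=M-M_2$. Since $T\leq g\Lambda/4$ and $\epsilon M\geq2^{g\Lambda}$, we have $M_2\geq T2^{T+2}$. In Step 2, take the $k$th answer to be $(M_1\bar u_k+M_2o_k)/M$.

The point $o=(o_1,\dots,o_k)$ satisfies
\begin{equation}\label{eq:deep}
o\in2^{-k}y+(1-2^{-k})\mathcal K_k\quad\text{for all }y\in\mathcal K_k.
\end{equation}
Indeed, $\mathcal K_k$ projects onto $\mathcal K_{k-1}$. So, by induction, the fiber over $(o_1,\dots,o_{k-1})$ contains a point of $2^{1-k}y+(1-2^{1-k})\mathcal K_k$. The midpoint $o$ is the mean of this point and another point of the fiber, which gives \eqref{eq:deep}.

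Repeat Step 4 with $k=m(t+1)$, assigning scripts to the $M_1$ unreserved clusters instead of to single sensors. At most $2T$ clusters are exceptional. Hence their vectors $(\Psi_1,\dots,\Psi_k)$, summed over all $M_1$ clusters, give $M_1\bar u+2T(y-y')$ for some $y,y'\in\mathcal K_k$. The answers are exact if the reserved clusters have mean
\[
o'=o+(2T/M_2)(y'-y).
\]
Let a linear functional have range $[f_-,f_+]$ on $\mathcal K_k$. By \eqref{eq:deep}, its value at $o$ is at least $f_-+2^{-T}(f_+-f_-)$. Its value at $o'$ is therefore at least $f_-+2^{-T-1}(f_+-f_-)$. This holds for every functional, so $o'\in\mathcal K_k$, and Kane's theorem applies with $K_0+1=2^{T+1}$. It provides readings for the reserved clusters with mean exactly $o'$. At each time, at most $M_2+\epsilon M_1/2\leq\epsilon M$ clusters, hence at most $s$ sensors, are attacked. The contradiction follows as in Step 4.\hfill$\square$

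\subsection{Proof of Lemma~\ref{lem:predict}}\label{app:predict}
Take a complex Schur form $A=U\tilde AU^*$, with $\tilde A$ upper triangular and its diagonal ordered by decreasing modulus. Put $\rho_p=\max\{1,|\tilde A_{pp}|\}$. Row $p$ of $\tilde A^j$ involves only the trailing block with indices $p,\dots,n$. This block is bounded entrywise in modulus by $\rho_p(I+D)$, where $D$ is nonnegative and strictly upper triangular, with $\norm{D}\leq\sqrt n\norm{A}$. Since $D^n=0$, the binomial theorem bounds the norm of that row by $\rho_p^j(1+j\sqrt n\norm{A})^{n-1}$. Hadamard's inequality for $U^*W(\tau)U$ gives
\[
\det W(\tau)\leq\prod_{p=1}^n(\tau+1)\rho_p^{2\tau}(1+\tau\sqrt n\norm{A})^{2n-2},
\]
which proves 1).

For $j\leq\tau$ we have $\norm{W(\tau)^{-1/2}A^j}\leq1$. Thus a $\tau$-step prediction from an estimate with error at most $E$ has error $W(\tau)^{1/2}\chi$, where $\norm{\chi}\leq E+\tau b_w$. Part 2) follows from $E_{k-1}\leq2E_k$ and $b_w\leq E_k$. For 3), take $\tau=t-t_k\leq2\bar\tau$, and use 1) and $\norm{W(\tau)}\leq\det W(\tau)$.\hfill$\square$

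\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
The bound on $\delta$ implies $2\delta<\kappa$ and $n\delta\leq\mu/2$. We argue by induction on the epoch, so that \eqref{eq:prior} is available.

\emph{Step 1: testing and halving.} Let $r\geq b$. If $\norm{\xi-z}\leq r$, every clean residual is at most $2r$, so \textsc{Test}$(z,r)$ passes.

Conversely, suppose it passes and $\xi\neq z$. Take the index $j$ that Assumption~\ref{ass:obs} gives for the direction of $\xi-z$. At this $j$, at most $s$ readings are corrupt, and at most $s+2\delta N<s+\kappa N$ have residual above $2r$. So some clean reading has residual at most $2r$ and $|H_{ij}(\xi-z)|\geq\kappa\norm{\xi-z}$. By \eqref{eq:clean},
\begin{equation}\label{eq:test}
\norm{\xi-z}\leq3r/\kappa.
\end{equation}
Consequently, if $\norm{\xi-z}\leq r$ and $\kappa r/6\geq b$, then \textsc{Halve}$(z,r)$ returns a point within $r/2$ of $\xi$. Every call in Algorithm~\ref{alg:general} has $r\geq2^{1-p_0}E_\infty=6b/\kappa$.

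\emph{Step 2: zooming.} Suppose only corrupt readings are flagged. Assumption~\ref{ass:obs} gives $G\succeq\mu I$, so $\norm{\hat G^{-1}}\leq2/\mu$ and the messages \eqref{eq:message} lie in $[-1,1]$.

Consider one pass of the loop, with final radius $r'$. Call an unflagged reading an \emph{outlier} if $|\bar y_{ij}-H_{ij}\xi|>\nu r'$. Suppose there are at most $\nu2^{-g}N\ell/3$ outliers. Consider a call \textsc{Zoom}$(z,r)$ in this pass for which $e=\xi-z$ satisfies $\norm{e}\leq r$. Write
\[
2r\sat\big((\bar y_{ij}-H_{ij}z)/(2r)\big)=H_{ij}e+\varepsilon_{ij}.
\]
Projection onto $[-2r,2r]$ is nonexpansive and fixes $H_{ij}e$, so
\[
|\varepsilon_{ij}|\leq\min\{3r,\,|\bar y_{ij}-H_{ij}\xi|\}.
\]
A coordinate computed from an average therefore has error at most
\begin{align*}
&\frac2\mu\Big(\norm{G-\hat G}r+2\delta r+\frac1{N\ell}\sum_{\text{unflagged}}|\varepsilon_{ij}|\Big)\\
&\qquad\leq\frac2\mu\big((n+2)\delta r+\nu r'+\nu2^{-g}r\big)\leq\frac{2^{-g}r}{\sqrt n},
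\end{align*}
where we used $r'\leq2^{-g}r$. By \eqref{eq:prior}, the other coordinates obey the same bound. So the call returns a point within $2^{-g}r$ of $\xi$.

\emph{Step 3: correctness and number of failures.} We claim that, before and after each pass, $\norm{\xi-z}\leq r$ and only corrupt readings are flagged. This holds initially by \eqref{eq:prior}.

If the test passes, then $\norm{\xi-z'}\leq3r'/\kappa\leq2^{p_0}r'$ by \eqref{eq:test}, and $p_0$ halvings reduce the error to $r'$. If it fails, the halvings give $\norm{\xi-z}\leq2^{-p_0}r'$. A clean residual is then at most $2^{-p_0}r'+b\leq2^{1-p_0}r'$, so no clean reading is flagged. This proves the claim and \eqref{eq:goal}.

By Steps 1 and 2, the test can fail only if there are more than $\nu2^{-g}N\ell/3$ outliers. After the halvings, each outlier has residual above $(\nu-2^{-p_0})r'\geq2^{1-p_0}r'$, so all of them are flagged. There are at most $s\ell$ corrupt readings. Hence the number $F_k$ of failures in epoch $k$ satisfies
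\begin{equation}\label{eq:failures}
F_k\leq3\epsilon2^g/\nu\leq c\Lambda.
\end{equation}

\emph{Step 4: epoch lengths.} Put $\tau=\tau_{k-1}$ and $D=\sum_p\log(\sqrt n\beta_p/E_k)$. Each term is positive, and Lemma~\ref{lem:predict} gives
\[
D\leq\tau h+c(\alpha+\log(\tau+1)).
\]
\textsc{Zoom} is called once for each target radius $2^{gi}E_k$, $0\leq i<J$. Coordinate $p$ needs an average only if the target is below $\sqrt n\beta_p$. So these calls use at most $n+D/g$ averages in total.

There are $\lceil J/B\rceil$ passes, and $J\leq1+D/g$. Each pass uses $\ell+p_0K=B/g$ averages for its test and $p_0$ halvings. A failure adds at most $gBK+n^2\leq cg^2$. The epoch thus uses
\[
Q\leq(1+1/g)D/g+c(1+g^2F_k)
\]
averages. Since $h\leq m(g-2)$, we have $(1+1/g)h/g\leq m(1-1/g)$. Any constant multiple of $\log(\tau+1)$ is at most $\tau/2$ plus a constant. With $\tau_k\leq\ell+Q/m$, this gives
\begin{equation}\label{eq:length}
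\tau_k\leq\Big(1-\frac1{2g}\Big)\tau_{k-1}+\ell+\frac cm\Big(1+\frac\alpha g+g^2F_k\Big).
\end{equation}
As $\tau_0=1$, it follows from \eqref{eq:failures} that every $\tau_k$ is at most
\[
\bar\tau=2g\ell+c(g+\alpha+g^3\Lambda)/m.
\]
Here $\bar\tau\leq c(\alpha+g^3\Lambda)$ and $\bar\tau h\leq c(g\alpha+g^4\Lambda)$. For $t<t_{k+2}$ we have $2^{-k}\leq4\cdot2^{-t/\bar\tau}$. Part 3) of Lemma~\ref{lem:predict} now proves 1).

For 2), only the at most $s\ell$ pairs $(i,j)$ with $i$ in the attacked set are ever flagged. Steps 1--4 remain valid, and \eqref{eq:failures} now bounds $\sum_kF_k$. So $F_k=0$ for large $k$, and \eqref{eq:length} eventually gives $\tau_k\leq1+2g\ell+c(g+\alpha)/m$. Part 3) of Lemma~\ref{lem:predict} completes the proof.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:obs}}\label{app:obs}
1) Necessity is immediate. For sufficiency, consider the set of unit vectors $v$ for which $(H_{ij}v)_i$ has at most $2s$ nonzero entries for every $j<\ell$. These sets are compact, decrease with $\ell$, and have empty intersection. So one of them is empty. For that $\ell$, the maximum over $j<\ell$ of the $(2s+1)$th largest of the numbers $|H_{ij}v|$ is continuous and positive on the unit sphere. Take $\kappa$ below its minimum and below $1/N$.

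2) Suppose fewer than $2s+\kappa N$ sensors have $|C_iv|\geq\kappa$ for some unit vector $v$. Removing the $s$ largest terms from $\sum_i|C_iv|^2$ gives $\lambda_0<s+\kappa N+\kappa^2N\leq\lambda_0$, a contradiction.

For the halving, we use the update of \cite{he}. Let $\norm{\xi-z}\leq r$, $b\leq\kappa r/3$ and $\beta=r+b$. With $n$ averages, add
\[
\beta N^{-1}\textstyle\sum_iC_i^\T\sat\big((\bar y_{i0}-C_iz)/\beta\big)
\]
to $z$. Clean readings are not saturated. Separating $N-s$ of them from the rest bounds the new error by
\[
(1-\lambda_0/N)r+sr/N+b+\sqrt n\,\delta\beta\leq(1-\kappa)r,
\]
under the bound on $\delta$ in Theorem~\ref{thm:general}. Starting from a radius of at least $6b/\kappa$, the condition $b\leq\kappa r/3$ persists until the radius is halved. This takes at most $\lceil1/\kappa\rceil$ updates.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:locate}}\label{app:locate}
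\emph{Step 1: a priori bounds.} The substitution $v=f_l(y)$ gives
\[
\int\pi_{l+1}\leq\int_{\mathbb R}2^g\exp(-2^{g+1}|v-u_l|)\,dv=1.
\]
So each $f_l$ is nondecreasing with values in $[1,2]$. Also $\pi_l\leq1/r$, so a clean sensor satisfies
\begin{equation}\label{eq:spread}
|f_l(\bar y_i)-f_l(\eta)|\leq b/r\leq\bar\epsilon/(2T).
\end{equation}
A nonzero weight is a product of ratios $f/u$ with $f\geq1$ and $\sum|f-u|\leq1/4$, so that each $u\geq3/4$. It therefore lies in $[e^{-1/4},e^{1/3}]\subset[3/4,3/2]$, and all messages lie in $[0,1]$.

Write $\langle\cdot\rangle$ for the mean over $i\in\mathcal V_p$, with $f_l$ evaluated at $\bar y_i$. Then $|u_l-\langle\omega_lf_l\rangle|\leq\delta'$, where $\delta'=3\delta\bar\epsilon/\epsilon\leq\bar\epsilon/(4T)$.

\emph{Step 2: the total disturbance.} We show by induction on $L\leq T$ that all clean sensors have nonzero weights in rounds $1,\dots,L$, and that $S_L(\eta)\leq20\bar\epsilon$. Assume the first assertion, which is true for $L=1$. Then $u_l\geq3/4$ for $l<L$.

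For $1\leq l<L$, let $\varphi_l$ be the part of $\langle\omega_lf_l\rangle/u_l$ contributed by the sensors that withdraw after round $l$. Put $\varphi_0=0$. Those sensors are corrupt, each withdraws once, and each has $\omega f/u\leq4$. So $\sum_{l<L}\varphi_l\leq4\bar\epsilon$. The weight update gives
\[
|\langle\omega_l\rangle-1+\varphi_{l-1}|\leq\tfrac43\delta',\qquad l\leq L.
\]
The clean sensors contribute at least $\frac34\cdot\frac{99}{100}>0.74$ to $\langle\omega_l\rangle$. Since $\delta'\leq1/400$, it follows that $0<u_l\leq9/4$. In particular $|f_l-u_l|\leq2$. Moreover,
\begin{align*}
|\langle\omega_l(f_l-u_l)\rangle|&\leq\delta'+u_l|1-\langle\omega_l\rangle|\\
&\leq\tfrac94\varphi_{l-1}+4\delta'.
\end{align*}
The sum of these bounds over $l\leq L$ is at most $10\bar\epsilon$.

By the withdrawal rule, each corrupt sensor satisfies
\[
\textstyle\sum_{l\leq L}\omega_{i,l}|f_l(\bar y_i)-u_l|\leq\frac32\big(\frac14+2\big)=\frac{27}8.
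\]
By \eqref{eq:spread}, replacing $f_l(\bar y_i)$ by $f_l(\eta)$ for the clean sensors costs at most $\frac34\bar\epsilon$ in total. Therefore
\[
0.74\,S_L(\eta)\leq\big(10+\tfrac{27}8+\tfrac34\big)\bar\epsilon,
\]
and $S_L(\eta)\leq20\bar\epsilon$. By \eqref{eq:spread} again, every clean sensor has $S_L(\bar y_i)\leq21\bar\epsilon<1/4$, so it keeps a nonzero weight. This completes the induction.

\emph{Step 3: accuracy.} We have $S_T(\hat\eta)\leq S_T(\eta)\leq20\bar\epsilon$. Each $f_l$ is monotone, so every $y$ between $\eta$ and $\hat\eta$ satisfies $S_T(y)\leq S_T(\eta)+S_T(\hat\eta)\leq40\bar\epsilon$. For these $y$,
\[
\pi_{T+1}(y)=r^{-1}\exp(-2^{g+1}S_T(y))\geq1/(Zr).
\]
Since $\int\pi_{T+1}\leq1$, we obtain $|\hat\eta-\eta|\leq Zr$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:groups}}\label{app:groups}
We first check that the averages fit into one epoch. Since $RR^\T\succeq I$, we have $R_{pp}\geq1$ and $T_p\geq1$. Write $W=W(\tau)$. As $H^\T H\preceq nI$ and $W\succeq I$,
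\[
\textstyle\prod_pR_{pp}^2=\det(W^{1/2}H^\T HW^{1/2}+I)\leq(n+1)^n\det W.
\]
Lemma~\ref{lem:predict}, together with $\log Z\leq c\Lambda$ and $\alpha\leq\Lambda$, gives
\[
g\textstyle\sum_pT_p\leq\tau h+\tau+c\Lambda.
\]
An epoch provides $m(\tau-\ell+1)$ averages. Since $h+2m\leq gm\leq h+3m\leq c\Lambda$,
\[
gm(\tau-\ell+1)\geq\tau h+2m\tau-c\Lambda.
\]
The constants in these two displays do not depend on $c_1$. Hence $\sum_pT_p\leq m(\tau-\ell+1)$ when $c_1$ is large enough. In particular, $T_p\leq m\tau\leq(c_1+1)\Lambda$. The conditions on $\delta$ and $r$ in Lemma~\ref{lem:locate} then follow from $\delta\leq2^{-h/m}/(12(c_1+1))$ and from the choice of $E_\infty$.

Next, assume \eqref{eq:goal} for $k-1$. We show by induction on $p$ that
\[
|\hat\eta_p-H_p\xi|\leq Zr=\kappa E_k/\sqrt n.
\]
Let $e\in\mathbb R^n$ have entries $\hat\eta_{p'}-H_{p'}\xi$ for $p'<p$ and zeros elsewhere, so that $\norm{e}\leq E_k$. With $\chi$ from Lemma~\ref{lem:predict}, put
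\[
\zeta'=R^{-1}(HW^{1/2}\chi+e).
\]
The matrix $R^{-1}[HW^{1/2},\,I]$ has orthonormal rows, so $\norm{\zeta'}\leq(\tau+3)E_k$. Since $R$ is lower triangular, $\zeta'_{p'}=\zeta_{p'}$ for $p'<p$, and $H_p\xi-\eta_p^0=R_{pp}\zeta'_p$. The interval used in step $p$ has half-length at least $(\tau+3)R_{pp}E_k$, so it contains $H_p\xi$. Lemma~\ref{lem:locate} completes the induction. As $\norm{H^{-1}}\leq1/\kappa$, \eqref{eq:goal} holds for $k$.

Finally, $\Lambda\geq1$ gives $1\leq\log(1/\epsilon)\leq h/m$, so $E_\infty\leq2^{c\Lambda h/m}b$. Part 3) of Lemma~\ref{lem:predict}, with $\bar\tau=\tau\leq c\Lambda/m$, proves the theorem.\hfill$\square$

\end{document}
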